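# APPROXIMATING THE NON-DISJOINT $m$-RING-STAR PROBLEM IN PLANAR NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Non-Disjoint $m$-Ring-Star Problem (NDRSP), every ring must be an elementary cycle of the cable network, so the metric methods of vehicle routing do not apply. We give deterministic quasi-polynomial approximation algorithms for planar cable networks with arbitrary nonnegative costs. We first treat one ring with known assignments. Given a budget, we find a ring-star that exceeds it by a factor of at most $1+\varepsilon$ and collects a fraction $1-\varepsilon$ of the best profit attainable within it. The main tool is a separator theorem for cycles of bounded length. We then serve all the clients of a feasible instance with $n$ nodes, exceeding the optimal cost, the number of rings and the cable capacities by a factor $O(\log^2 n)$. This factor becomes $O(\log n)$ when the assignments are known. Finally, we show that the exponent 2 cannot be lowered for the cost, unless NP has quasi-polynomial Las Vegas algorithms.

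**Keywords.** Non-disjoint $m$-ring-star problem, elementary cycle, planar graph, approximation scheme, separator.

**Mathematics Subject Classification.** 90B10, 90C27, 68W25, 05C10.

## 1. Introduction

An urban SDH network consists of fiber rings that pass through a common depot and may share cables. Its protection against failures depends on each ring being an elementary cycle. Fouilhoux and Questel [8] modeled the design of such networks as the Non-Disjoint $m$-Ring-Star Problem (NDRSP), and we use their notation.

The input is a mixed graph $G=(V,E,A)$ with $n$ nodes, among which are a *depot* $0$ and a set $U$ of *clients*. A cable $e\in E$ has a length $l_e\ge0$ and contains $\gamma_e$ fibers. A client $i$ has a demand $d_i\ge 0$ and a list $L_i\subseteq A$ of possible assignments $(i,j)$, $j\ne0$, with costs $c_{ij}\ge0$. We say that the *assignments are known* if every list has one element.

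A *ring* is an elementary cycle of $(V,E)$ through the depot. A *ring-star* is a ring together with assignments of distinct clients to its nodes, of total demand at most a given capacity $Q$. Its cost is the sum of its lengths and assignment costs. The NDRSP asks for at most $m$ ring-stars of minimum total cost that serve every client and use each cable $e$ at most $\gamma_e$ times. We study the case where $(V,E)$ is planar, as it is in the random instances of [8]. No planarity is required of the arcs.

Vehicle routing is well understood in planar graphs. For example, there are approximation schemes for bounded vehicle capacity [5] and for the shortest tour through a prescribed number of nodes [14]. These results work with shortest-path distances, so their routes may revisit nodes. As stressed in [8], this is not acceptable for rings. The difference is substantial: even deciding whether one ring can serve all the clients of a planar network is NP-complete [10].

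Ring-star problems have mainly been approached by integer programming, for one ring [13], for disjoint rings [3] and for non-disjoint rings [8]. For elementary cycles through $k$ given nodes, there are exact algorithms whose running time grows quickly with $k$. Björklund, Husfeldt and Taslaman [6] find such a cycle with fewest edges in randomized time $2^kn^{O(1)}$. Closest to our work, Gahlawat, Rathod and Zehavi [9] decide its existence in a planar graph in time $2^{O(\sqrt k\log k)}n$. They reroute the cycle along $O(\log k)$ concentric cycles, with no control of its length. We know of no earlier polylogarithmic guarantee for the cost of the NDRSP in planar networks.

We prove three results for planar cable networks. Both algorithms are deterministic and run in quasi-polynomial time.

- Give each client a profit and fix a budget $B$. When the assignments are known, we find a ring-star of cost at most $(1+\varepsilon)B$ whose profit is at least $1-\varepsilon$ times the best profit at cost $B$. For arbitrary lists, a factor $O(\log n)$ is lost in the profit (Theorem 4.1). This is the budgeted form of the pricing problem in the column generation approach suggested in [8].
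- For every feasible instance of the NDRSP, we serve all the clients while exceeding the optimal cost, $m$ and each $\gamma_e$ by a factor $O(\log^2n)$, or $O(\log n)$ when the assignments are known. The rings are elementary and respect $Q$ (Theorem 5.1).
- For arbitrary lists and any fixed $\eta>0$, the factor on the cost cannot be reduced to $\log^{2-\eta}n$, unless NP has quasi-polynomial Las Vegas algorithms. This holds even if $m$ and $\gamma$ may be exceeded freely (Theorem 5.2).

The main difficulty is that the cycles available for rerouting may be far longer than the ring we are looking for. We overcome it with a minimum-cost flow in the dual graph. Its potentials supply short cycles, and its paths supply curves that the unknown ring seldom crosses.

Section 2 proves a rerouting lemma, and Section 3 proves the separator theorem. Section 4 gives the scheme for one ring-star. Section 5 contains the upper and lower bounds for the NDRSP.

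We close this section with some notation. We assume that $(V,E)$ is simple, subdividing parallel cables if necessary, and that $n\ge4$. All cycles and paths are elementary. By adding dummy edges, we extend $(V,E)$ to a triangulation $\Gamma$ of the sphere. *Faces* are always faces of $\Gamma$, and $\delta(S)$ is the set of edges of $\Gamma$ with exactly one end in $S$. A *curve* is a walk in the dual graph of $\Gamma$; it *crosses* the edges dual to its steps. We write $\triangle$ for symmetric difference, and we set
$$D=64(\lceil\log_2n\rceil+1)+2,\qquad q=2D+1,\qquad r=\lceil\log_{3/2}n\rceil .$$

## 2. Ring rerouting

A *band* is a sequence of $q$ node-disjoint cycles $Z_{-D},\dots,Z_D$ such that $Z_i$ separates $Z_{i-1}$ from $Z_{i+1}$ whenever $|i|<D$. The two sides of $Z_i$ are called *positive* and *negative*, according to the direction of increasing indices. The *annulus* of the band is the closed region between $Z_{-D}$ and $Z_D$. An edge not contained in the annulus is *outer*. It is positive or negative according to whether it lies beyond $Z_D$ or beyond $Z_{-D}$.

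The following lemma is a two-sided version of the rerouting result of [9]. The extremal choice and the exponential growth argument come from that paper. We give a full proof because we need outer edges on both sides of the band.

**Lemma 2.1.** *Let $Z$ be the union of the cycles of a band, and let $C$ be a cycle with at least one outer edge. Then $C\cup Z$ contains a cycle $C'$ with the same outer edges as $C$, such that at most two edges of $C'$ have an end on $Z_0$ and lie on the positive side of $Z_0$.*

*Proof.* Among the cycles of $C\cup Z$ with the same outer edges as $C$, choose one with the fewest edges outside $Z$, and rename it $C$. Color its two sides black and white.

A *segment* is a component of the intersection of $C$ with the annulus. It is a path, possibly a single node, that $C$ continues at each end by an outer edge. A segment is *transverse* if these two outer edges have different signs. If there are exactly two transverse segments, we call them *exceptional*. Otherwise no segment is exceptional.

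For $|i|<D$, a *crossing* with $Z_i$ is a component $X$ of $C\cap Z_i$ at which $C$ passes from one side of $Z_i$ to the other. Follow $Z_i$ from $X$ in each direction until it first returns to $C$. This gives two paths, one on each side of $C$, which we call the *black chord* and the *white chord* of $X$. Let $b(X)$ and $w(X)$ be their last nodes. The two chords are distinct, so neither of these nodes belongs to $X$.

**Claim 2.2.** Let $X$ be a crossing on a segment $P$. Then $b(X),w(X)\notin P$. If $P$ is not exceptional, then $b(X)$ and $w(X)$ lie on different segments.

Suppose that a chord of $X$ ends on $P$. Its ends lie in different components of $C\cap Z_i$, so the subpath of $P$ between them has an edge outside $Z$. Replacing this subpath by the chord contradicts the choice of $C$.

Now suppose that $b(X)$ and $w(X)$ lie on one segment $P'$. The two chords, $X$, and the subpath of $P'$ between $b(X)$ and $w(X)$ form a cycle $Y$ in the annulus. Since $C$ changes sides of $Y$ at $X$, the two arcs of $C\setminus Y$ lie on different sides of $Y$. Each arc runs from $P$ to $P'$, so it contains an outer edge. Each of the two discs complementary to the annulus lies on one side of $Y$. Hence one arc has only positive outer edges and the other has only negative ones. Thus $P$ and $P'$ are exactly the transverse segments, and $P$ is exceptional. ◇

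The *type* of a crossing $X$ is the ordered pair of segments containing $b(X)$ and $w(X)$.

**Claim 2.3.** A non-exceptional segment $P$ cannot have three crossings of the same type with three distinct cycles of the band.

Suppose that $X_1,X_2,X_3$ are such crossings, in this order along an orientation of $C$. Put $b_k=b(X_k)$ and $w_k=w(X_k)$. By Claim 2.2, three distinct segments are involved. The three chords of either color are disjoint paths in a disc. Up to exchanging the colors, the cyclic order on $C$ is therefore
$$X_1,\ X_2,\ X_3,\ b_3,\ b_2,\ b_1,\ w_3,\ w_2,\ w_1 .$$
Let $x_1\in X_1$ be the first node of the black chord of $X_1$, and let $x_3\in X_3$ be the first node of the white chord of $X_3$.

Remove from $C$ the interiors of the subpaths from $x_1$ to $x_3$, from $b_2$ to $b_1$, and from $w_3$ to $w_2$. Add the two chords just named, together with the path from $b_2$ to $w_2$ formed by $X_2$ and its chords. The result is a single cycle, which visits $x_1,b_1,w_3,x_3,b_2,w_2$ in this order. It has the same outer edges as $C$, and all its new edges belong to $Z$. It omits the part of $P$ between $X_1$ and $X_2$, which has an edge outside $Z$. This contradicts the choice of $C$. ◇

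Let $\mathcal S_j$ be the set of segments meeting some $Z_i$ with $|i|\le j$. Let $\nu_j$ be the number of non-exceptional segments in $\mathcal S_j$.

**Claim 2.4.** If $j\ge 0$ and $j+64<D$, then $\nu_{j+64}\ge4\nu_j-2$.

A segment of $\mathcal S_j$ has an end on $Z_D$ or on $Z_{-D}$. So it has a crossing with each of $Z_{j+1},\dots,Z_{j+64}$, or with each of $Z_{-j-1},\dots,Z_{-j-64}$. On every non-exceptional segment of $\mathcal S_j$, select 64 such crossings, one for each cycle.

Define a simple black graph on $\mathcal S_{j+64}$ by joining two segments when the black chord of a selected crossing joins them. Distinct black chords are internally disjoint and lie in a disc bounded by $C$. The graph is therefore outerplanar, and its degrees $\deg_b$ sum to at most $4|\mathcal S_{j+64}|$. Define the white graph and $\deg_w$ in the same way.

Along a segment $P$, the selected crossings whose black chords end on a given segment $P'$ are consecutive. Indeed, a black chord starting between two of these chords must end on $P$ or $P'$, and Claim 2.2 excludes $P$. The same holds for white chords. So the selected crossings of $P$ split into at most $\deg_b(P)+\deg_w(P)$ runs of constant type. By Claim 2.3, each run has at most two elements. Summing over $P$ gives
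$$64\,\nu_j\le16\,|\mathcal S_{j+64}|\le16(\nu_{j+64}+2).\qquad◇$$

If $\nu_1\ge1$, then Claim 2.4 gives $\nu_{1+64k}\ge2^k$ for $k=\lceil\log_2n\rceil+1$. This exceeds $n$, which is impossible. Hence only exceptional segments meet $Z_{-1}\cup Z_0$.

If $C$ misses $Z_0$, take $C'=C$. Otherwise there are two exceptional segments $P,P'$. The rest of $C$ consists of two arcs avoiding $Z_{-1}\cup Z_0$, one containing the positive outer edges and the other the negative ones. Extend the first arc along $P$ and $P'$ until both its ends first reach $Z_0$, and call the resulting path $C^+$. Extend the second until both its ends first reach $Z_{-1}$, and call it $C^-$.

Each of $P,P'$ contains a path from $Z_{-1}$ to $Z_0$ whose interior lies strictly between these cycles. The two paths and the two cycles form a 2-connected graph, which meets $C^+$ and $C^-$ only in their ends. By Menger's theorem, it contains two disjoint paths joining the ends of $C^+$ to those of $C^-$. Together with $C^+$ and $C^-$, they form a cycle $C'$. The only edges of $C'$ that leave $Z_0$ on its positive side are the end edges of $C^+$. □

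## 3. Separating curves

In this section all lengths are positive. A *region* is a subgraph $H$ of $(V,E)$ that does not contain the depot. We construct a polynomial list of curves without knowing the ring. We then show that, after a small change to the ring, five of these curves split $H$ while crossing the ring only a few times.

### 3.1. Potentials and flows

Fix a region $H$, a rational number $\tau>0$ and a face $f_0$. We build a network whose nodes are the faces and whose arcs are of two kinds.

- Each edge $e$ of $\Gamma$ gives two opposite *ordinary arcs* between its faces $f_e$ and $f'_e$. They have cost 0. Their capacity is $l_e/\tau$ if $e\in E(H)$, and is infinite otherwise.
- Each ordered pair of distinct faces with a common node gives a *jump*, of cost 1 and infinite capacity.

For a face $g$, consider a minimum-cost flow of value one from $f_0$ to $g$. In the dual problem, a *potential* is a function $\varphi$ on the faces that satisfies $\varphi(f_0)=0$, differs by at most 1 on faces with a common node, and is equal on the two faces of every edge outside $H$. The dual problem is to maximize
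$$\varphi(g)-\frac1\tau\sum_{e\in E(H)}l_e\,|\varphi(f_e)-\varphi(f'_e)|.\tag{3.1}$$

By complementary slackness, the optimal potentials are described by difference constraints with integer right-hand sides. We can therefore compute in polynomial time an integer optimal potential $\varphi_g$ that minimizes $\sum_f\varphi(f)$ among all optimal potentials. We also compute an acyclic optimal flow and decompose it into a polynomial family $\mathcal P_g$ of paths from $f_0$ to $g$. For $g=f_0$, this family consists of the trivial path.

Face potentials are a classical tool for planar flows [12], and the exchange used for (ii) below is standard in discrete convexity [15].

**Lemma 3.1.** *The following properties hold for every face $g$.*

*(i) We have $0\le\varphi_g\le\varphi_g(g)$. For $1\le i\le\varphi_g(g)$, the boundary of $\{\varphi_g\ge i\}$ is a cycle $Z^g_i$ of $H$ of length at most $\tau$. These cycles are nested and node-disjoint.*

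*(ii) If $g$ and $g'$ have a common node, then $|\varphi_g(f)-\varphi_{g'}(f)|\le2$ for every face $f$.*

*(iii) Along each path of $\mathcal P_g$, the potential $\varphi_g$ is nondecreasing, and it increases by one at each jump. For every $J\subseteq E(H)$, some path of $\mathcal P_g$ has at most $l(J)/\tau$ ordinary arcs corresponding to edges of $J$.*

*Proof.* (i) Let $i\ge1$, and let $F$ be a component of $\{\varphi_g\ge i\}$ in the dual graph. At a node on the boundary of $F$, the values $i-1$ and $i$ both occur, and hence no others do. Subtracting 1 on $F$ therefore gives another potential. The sum in (3.1) decreases by the length of the boundary of $F$, which is positive. By optimality, $F$ contains $g$ and this length is at most $\tau$.

Similarly, for any integer $i$, adding 1 on a component of $\{\varphi_g<i\}$ that avoids $f_0$ would strictly improve (3.1). The bounds on $\varphi_g$ follow. For $1\le i\le\varphi_g(g)$, both $\{\varphi_g\ge i\}$ and its complement are connected, so their common boundary is a cycle. The values at any node of this cycle are exactly $i-1$ and $i$. Hence the cycles are disjoint.

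(ii) Put $\psi=\varphi_{g'}-\varphi_g$. By symmetry, it suffices to rule out $\max\psi\ge3$. Since $|\psi(g)-\psi(g')|\le2$, there would be $t\in\{1,2,3\}$ such that $F=\{\psi\ge t\}$ contains both or neither of $g,g'$. This set is nonempty and avoids $f_0$. On $F$, add 1 to $\varphi_g$ and subtract 1 from $\varphi_{g'}$.

For $f\in F$ and $f'\notin F$, the integers $a=\varphi_g(f)-\varphi_g(f')$ and $a'=\varphi_{g'}(f)-\varphi_{g'}(f')$ satisfy $a<a'$. They become $a+1$ and $a'-1$, which lie in $[a,a']$ and have the same sum. So both new functions are potentials, and $|a|+|a'|$ does not increase. Moreover, $\varphi_g(g)+\varphi_{g'}(g')$ is unchanged. Both new potentials are thus optimal. This contradicts the minimality of $\sum_f\varphi_{g'}(f)$.

(iii) The first statement is complementary slackness. The flow is acyclic, so it sends at most $l(J)/\tau$ in total through the ordinary arcs of $J$. The second statement follows by averaging over the paths of the decomposition. □

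The positive side of $Z_i^g$ is the side containing $g$. We turn a path of the network into a curve by replacing each jump with a walk around a common node of its two faces. The *list* $\mathcal K(H,\tau)$ consists of the following curves:

- for each node $v$, the curve around $v$, which crosses $\delta(v)$;
- for each $Z_i^g$, the curve running along its positive side, which crosses the edges on that side having an end on $Z^g_i$;
- the curves obtained from subpaths of the paths in the families $\mathcal P_g$.

This list has $n^{O(1)}$ members and is computable in polynomial time. Ties are broken by a fixed rule, so that it depends only on $H$ and $\tau$.

### 3.2. Separator theorem

The paths of different families $\mathcal P_g$ need not form a tree, so the usual fundamental-cycle argument is not available. The next lemma replaces it.

**Lemma 3.2.** *Let $H$ have $N\ge2$ nodes. For each face $g$, choose a curve from $f_0$ to $g$, and let $M_g$ be the set of edges it crosses an odd number of times. Then there are a node $v\in V$, faces $g,g'$ at $v$, and sets $F\subseteq\delta(v)$ and $S\subseteq V$ such that*
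$$\delta(S)=M_g\triangle M_{g'}\triangle F\qquad\text{and}\qquad N/3\le|S\cap V(H)|\le2N/3 .$$

*Proof.* Suppose not. Call a node set *small* if it contains fewer than $N/3$ nodes of $H$. For an edge $e$ with faces $g,g'$, the set $M_g\triangle M_{g'}\triangle\{e\}$ has even degrees in the dual graph. It therefore equals $\delta(S_e)$ for some $S_e\subseteq V$. After complementing if necessary, our assumption makes $S_e$ small.

Fix a node $v$. Let $g_0,e_1,g_1,\dots,e_k,g_k=g_0$ be the faces and edges around $v$, and put $T_j=S_{e_1}\triangle\cdots\triangle S_{e_j}$. Then
$$\delta(T_j)=M_{g_0}\triangle M_{g_j}\triangle\{e_1,\dots,e_j\}.$$
If $T_{j-1}$ is small, then $T_j$ contains fewer than $2N/3$ nodes of $H$, and so it is small by assumption. Thus $T_k$ is small and $\delta(T_k)=\delta(v)$. Since $\Gamma$ is connected and $V\setminus\{v\}$ is not small, we get $T_k=\{v\}$.

Take the symmetric difference of these identities over all $v\in V$. Each $S_e$ occurs twice, so $\emptyset=V$, a contradiction. □

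A region $H$ is *$h$-bounded* if there are at most $h$ curves that cross no edge of $H$ and together cross every edge of $E\setminus E(H)$ with an end in $V(H)\cup\{0\}$. We call them its *bounding curves*.

**Theorem 3.3.** *Let $H$ be an $h$-bounded region with $N\ge2$ nodes, let $C$ be a ring, let $w$ be a nonnegative weight on the nodes, and let $0<\theta\le1$ be rational. Put*
$$\Lambda=l(E(C)\cap E(H))+1,\qquad\tau=\frac{\theta\Lambda}{2q}.$$
*There are a ring $C'$ and at most five curves of $\mathcal K(H,\tau)$ such that, if $K$ is the set of edges of $H$ crossed by these curves, then:*

*(i) every component of $H-K$ has at most $2N/3$ nodes;*

*(ii) $C'$ has $O(q(h+1/\theta))$ edges in $K$;*

*(iii) $C'$ and $C$ have the same edges outside $H$, and $l(C')\le l(C)+\theta\Lambda$;*

*(iv) $w(V(C)\setminus V(C'))\le\theta\,w(V(H))$.*

*Proof.* We first prepare a candidate ring $C^v$ for every node $v\in V$. Lemma 3.2 will then select $v$.

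• *Choice of two bands*

Fix $v$ and a face $g_v$ at $v$. Write $\varphi^v=\varphi_{g_v}$, $Z_i=Z_i^{g_v}$ and $t=\max\varphi^v$. The *level* of a node is the least value of $\varphi^v$ on its faces. A node lies strictly on the positive side of $Z_i$ exactly when its level is at least $i$. Let $\mu$ be an integer median of the levels of the nodes of $H$, and put $s=h+\lceil2/\theta\rceil$.

If $\mu\ge sq$, divide $Z_{\mu-sq+1},\dots,Z_\mu$ into $s$ consecutive bands. Their annuli are disjoint. Since $\varphi^v$ is constant along a bounding curve, each bounding curve visits faces of at most one annulus. At least $2/\theta$ annuli are therefore unvisited. Choose one of these in which the nodes of $H$ have total weight at most $\theta w(V(H))/2$. Call its band the *lower band*, and let $a^-$ be the index of its middle cycle. If $\mu<sq$, there is no lower band and we set $a^-=0$.

If $\mu+sq\le t$, choose an *upper band* among $Z_{\mu+1},\dots,Z_{\mu+sq}$ in the same way, with middle index $a^+$. Otherwise set $a^+=t+1$. In all cases,
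$$a^-\le\mu<a^+,\qquad a^+-a^-\le2sq.\tag{3.2}$$

• *Rerouting*

Every edge of a ring that lies in a chosen annulus belongs to $H$. Otherwise, follow the ring from an offending edge to the first node of $V(H)\cup\{0\}$. The boundary of the annulus lies in $H$, so we do not leave the annulus. The last edge traversed is not in $H$, and both its faces lie in the annulus. But a bounding curve crosses this edge, contrary to the choice of the band.

In particular, the two depot edges of a ring are outer edges. Apply Lemma 2.1 to $C$ with the lower band, and then to the result with the upper band, omitting any band that does not exist. Call the resulting ring $C^v$. The annuli are disjoint, so the conclusion of the lemma holds for $C^v$ at each middle cycle.

Only edges of $H$ have changed. The new edges lie on at most $2q$ cycles, each of length at most $\tau$. Every lost node is a node of $H$ in a chosen annulus. Hence $C^v$ satisfies (iii) and (iv).

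• *Choice of the curves*

For a face $g$, let $J_g$ be the union of the sets $E(C^v)\cap E(H)$ over the three nodes $v$ of $g$. Then $l(J_g)\le\Lambda+3\theta\Lambda\le4\Lambda$. By Lemma 3.1(iii), some path $\pi_g\in\mathcal P_g$ has at most $8q/\theta$ ordinary arcs corresponding to edges of $J_g$.

Apply Lemma 3.2 to the curves of the paths $\pi_g$, and obtain $v,g,g',S$. Set $C'=C^v$. From now on, levels and bands are those of $v$. Our five curves are:

- the curve around $v$;
- the curves along the middle cycles of the lower and upper bands, when these exist;
- the curve of the part of $\pi_g$ on which $a^--2\le\varphi_g\le a^++2$, and the corresponding curve for $g'$.

By monotonicity, each of these last two parts is a subpath, possibly empty. By (3.2), it has at most $2sq+4$ jumps.

The curve around $v$ crosses at most two edges of $C'$. So does each curve along a middle cycle, and so does each jump. Since $v$ is a node of both $g$ and $g'$, the set $E(C')\cap E(H)$ is contained in both $J_g$ and $J_{g'}$. Therefore
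$$|E(C')\cap K|\le6+2\bigl(8q/\theta+2(2sq+4)\bigr),$$
which proves (ii).

To prove (i), call a node *low* if its level is below $a^-$, *high* if its level is at least $a^+$, and *central* otherwise. The curves along the middle cycles cross every edge between two different classes. By (3.2), a low or high component of $H-K$ has at most $N/2$ nodes.

Every face at a central node has $\varphi^v$ in $[a^-,a^+]$. By Lemma 3.1(ii), it has $\varphi_g$ and $\varphi_{g'}$ in $[a^--2,a^++2]$. Consequently, whenever an ordinary arc or a jump of $\pi_g$ or $\pi_{g'}$ crosses an edge between two central nodes, it belongs to the retained subpath. Thus $K$ contains every edge of $\delta(S)\cap E(H)$ between central nodes. Each central component of $H-K$ lies in $S$ or in its complement, so it has at most $2N/3$ nodes. □

## 4. Approximation scheme for one ring-star

Each client $i$ now has a profit $p_i\ge0$. The profit $p(R)$ of a ring-star $R$ is the total profit of its clients.

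**Theorem 4.1.** *Let $(V,E)$ be planar, $B\ge0$ and $0<\varepsilon<1$. Suppose that some ring-star has cost at most $B$, and let $R^*$ be one of maximum profit among these. A deterministic algorithm finds a ring-star $R$ of cost at most $(1+\varepsilon)B$ such that*

- *$p(R)\ge(1-\varepsilon)\,p(R^*)$ if the assignments are known;*
- *$p(R)\ge(1-\varepsilon)\,p(R^*)/(r+1)$ for arbitrary lists.*

*Its running time is $n^{O(\varepsilon^{-1}\log^4n)}$ times a polynomial in the input size.*

The proof splits the graph recursively and enumerates the crossings, in the manner of [1]. Clients with several possible assignments are handled by the recursive greedy method of Chekuri and Pál [7].

*Proof.* We may take $\varepsilon$ rational. Put $\eta=\varepsilon/4$ and $\theta=\eta/r$.

• *Rounding*

If $B=0$, delete all edges and arcs of positive cost and continue with $B=1$. Put $u=\eta B/(3n)$, and replace each length or assignment cost $x$ by $\lfloor x/u\rfloor+1$. A ring-star has at most $2n$ edges and arcs, so the rounded cost of $R^*$ satisfies
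$$\operatorname{cost}(R^*)+n\le(1+\eta)B/u.\tag{4.1}$$
Let $b^*=\lfloor(1+\varepsilon)B/u\rfloor=O(n/\varepsilon)$. A ring-star of rounded cost at most $b^*$ has true cost at most $(1+\varepsilon)B$.

By trying all possibilities, we may assume that we know the largest profit $p_{\max}$ of a client of $R^*$, taken to be 0 if it has no client. Discard the clients of larger profit. If $p_{\max}>0$, round the other profits down to multiples of $\eta p_{\max}/n$, and use this quantity as the unit. Then $R^*$ loses at most a fraction $\eta$ of its profit, and the profits are integers of sum $O(n^2/\varepsilon)$. We use the rounded data from now on.

• *Decomposition*

This step is used only in the analysis. Let $w(j)$ be the total profit of the clients that $R^*$ assigns to node $j$. Start with the ring of $R^*$ and the region $H_0=(V,E)-0$, which is 1-bounded by the curve around the depot.

In each round, apply Theorem 3.3 in turn to every current region $H$ with $N\ge2$ nodes, updating the ring each time. By a fixed rule, group the components of $H-K$ into two regions $H_1,H_2$ with at most $2N/3$ nodes each. For instance, put components into $H_1$ in order of decreasing size until it has at least $N/3$ nodes.

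If $H$ is $h$-bounded, then $H_1$ and $H_2$ are $(h+5)$-bounded. After at most $r$ rounds, all regions are single nodes. So we may use $h=5r+1$ throughout, and the bound in Theorem 3.3(ii) is a number $\kappa=O(\varepsilon^{-1}\log^2n)$. No later region contains an edge of $K$, so this bound remains true for the final ring.

The regions of one round are disjoint. If $C$ is the ring at the start of the round, their values $\Lambda$ sum to at most $l(C)+n$. The round therefore adds at most $\theta(l(C)+n)$ to the length, and it loses nodes of weight at most $\theta w(V)$.

Let $\bar R$ consist of the final ring and those assignments of $R^*$ whose nodes lie on it. It is a ring-star, and (4.1) gives
$$\operatorname{cost}(\bar R)+n\le(1+\theta)^r(1+\eta)B/u\le(1+\varepsilon)B/u,\qquad p(\bar R)\ge(1-\eta)p(R^*).\tag{4.2}$$
The same estimate shows that each value $\Lambda$ used is an integer between 1 and $b^*$.

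The *interface* of a system of node-disjoint paths is the set of their pairs of ends, where a path may be a single node. The ring of $\bar R$ meets each region in such a system. Every edge by which it leaves the region is a depot edge or belongs to the set $K$ of an ancestor region. The interface therefore has at most $\sigma=2+r\kappa=O(\varepsilon^{-1}\log^3n)$ pairs.

• *Recursive procedure*

The procedure $\mathit{solve}(H,I,b,t,Y)$ looks for a path system in $H$ with interface $I$, together with assignments to its nodes of distinct clients outside $Y$. The total cost must be at most $b$, and the profit at least $t$. The procedure returns a solution of least demand among those it finds, or reports failure.

If $H$ is a single node, we solve this problem exactly by the knapsack dynamic program, indexed by cost and profit. Otherwise we enumerate:

1. an integer $\Lambda\in[1,b^*]$ and at most five curves of $\mathcal K(H,\theta\Lambda/(2q))$ satisfying Theorem 3.3(i), which determine $K$, $H_1$ and $H_2$;
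2. a set $F\subseteq K$ of at most $\kappa$ edges, and interfaces $I_1,I_2$ in $H_1,H_2$ of at most $\sigma$ pairs each, which glue along $F$ to give $I$;
3. nonnegative integers $b_1,b_2$ with $b_1+b_2+l(F)\le b$, and an integer $t_1$ between 0 and the total profit.

The gluing condition means that the ends of the edges of $F$ occur in $I_1\cup I_2$, and that adding $F$ to path systems with these interfaces gives a path system with interface $I$. It is checked by replacing each nontrivial path with one edge.

For each choice, call $\mathit{solve}(H_1,I_1,b_1,t_1,Y)$. If it returns a solution with client set $U'$ and profit $a_1$, call
$$\mathit{solve}\bigl(H_2,I_2,b_2,\max(0,t-a_1),Y\cup U'\bigr).$$
When both calls succeed, their solutions together with $F$ form a valid candidate.

Put $\alpha_k=1$ if the assignments are known, and $\alpha_k=k+1$ otherwise.

**Claim 4.2.** Let $H$ be a region of height at most $k$ in the decomposition tree. Let $I$ and $U_H$ be the interface and the client set of the part of $\bar R$ in $H$, and let $b$ be at least the cost of this part. For every $Y$ and every integer $t$ with $0\le t\le\lceil p(U_H\setminus Y)/\alpha_k\rceil$, the call $\mathit{solve}(H,I,b,t,Y)$ returns a solution of demand at most $d(U_H)$.

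If $H$ is a single node, the clients of $U_H\setminus Y$ give a solution. Otherwise, consider the choice that agrees with the decomposition and with $\bar R$, and that has $t_1=\lceil p(U_{H_1}\setminus Y)/\alpha_{k-1}\rceil$. By induction, the first call returns a client set $U'$ of profit $a_1\ge t_1$ and demand at most $d(U_{H_1})$. Put
$$a_2=\bigl\lceil p\bigl(U_{H_2}\setminus(Y\cup U')\bigr)/\alpha_{k-1}\bigr\rceil .$$

If the assignments are known, then $U'$ is disjoint from $U_{H_2}$, so $a_1+a_2\ge p(U_H\setminus Y)$. For arbitrary lists, we have $k(a_1+a_2)\ge p(U_H\setminus Y)-a_1$, and hence $(k+1)(a_1+a_2)\ge p(U_H\setminus Y)$.

In both cases the integer $a_1+a_2$ is at least $t$. The target of the second call is thus at most $a_2$. By induction, this call succeeds with demand at most $d(U_{H_2})$. ◇

The algorithm tries every pair of distinct depot edges $e=\{0,j\}$ and $e'=\{0,j'\}$ with $l_e+l_{e'}\le b^*$, and every target $t$. It calls $\mathit{solve}$ on $H_0$ with the single pair $\{j,j'\}$, budget $b^*-l_e-l_{e'}$ and $Y=\emptyset$. It keeps the most profitable result of demand at most $Q$. Claim 4.2, (4.2) and the inequality $(1-\eta)^2\ge1-\varepsilon$ give the stated guarantees.

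Each call makes $(n/\varepsilon)^{O(1)}n^{O(\sigma)}$ recursive calls, and the depth is at most $r$. This gives the running time. □

Taking one terminal as the depot and assigning each other terminal to itself, we obtain the following statement about the elementary Steiner traveling salesman problem.

**Corollary 4.3.** *Suppose that a planar graph with nonnegative lengths has a cycle of length at most $B$ through $k$ given terminals. Within the time bound of Theorem 4.1, one can find a cycle of length at most $(1+\varepsilon)B$ through at least $(1-\varepsilon)k$ of them.*

Reaching all $k$ terminals is NP-hard, whatever length is allowed [10].

## 5. Approximability of the NDRSP

### 5.1. Upper bound

Since feasibility is already NP-complete for $m=1$, we allow extra rings and fibers. We combine the greedy covering algorithm with exponential prices on these resources, as in [2].

**Theorem 5.1.** *Consider a feasible instance of the NDRSP with $(V,E)$ planar and with optimal cost $\mathrm{OPT}$. A deterministic algorithm finds at most $\beta m$ ring-stars that serve all the clients, use each cable $e$ at most $\beta\gamma_e$ times, and have total cost at most $\beta\,\mathrm{OPT}$. Here $\beta=O(\log^2n)$ in general, and $\beta=O(\log n)$ if the assignments are known. The running time is $n^{O(\log^4n)}$ times a polynomial in the input size.*

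*If $m$ and all the $\gamma_e$ are at least $|U|$, the solution is feasible for the original instance.*

*Proof.* Delete the cables without fibers. Suppose first that we know a number $B>0$ with $B\ge\mathrm{OPT}$.

We introduce one resource for each cable, and one further resource $*$ for the number of rings. A ring-star $R$ consumes $a_*(R)=1/m$. It consumes $a_e(R)=1/\gamma_e$ if it uses $e$, and $a_e(R)=0$ otherwise. All these numbers lie in $[0,1]$.

We add ring-stars one at a time. Let $z_j$ be the total consumption of resource $j$ so far, let $\Psi=\sum_j2^{z_j}$, and let $N>0$ be the number of unserved clients. Define
$$\operatorname{price}(R)=\frac{\operatorname{cost}(R)}B+\frac1\Psi\sum_j2^{z_j}a_j(R).$$
This is the cost of $R$ for modified lengths and assignment costs, since half of the term for $*$ can be added to every depot edge.

The ring-stars of an optimal solution have total price at most 2. One of them therefore serves some number $k\ge1$ of unserved clients at a price of at most $2k/N$. Its price lies between its largest modified edge or arc cost and $2n$ times that cost. Hence polynomially many trial budgets include one between this price and twice this price.

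Apply Theorem 4.1 for each trial budget, with $\varepsilon=1/2$, using only the unserved clients and giving them profit 1. Put $\rho=2$ if the assignments are known, and $\rho=2(r+1)$ otherwise. One result has price at most $6k/N$ and serves at least $k/\rho$ clients. We add the result $R$ of least price per client. If it serves $k'$ clients, then
$$\operatorname{price}(R)\le6\rho\,k'/N .$$

The ratios $k'/N$ sum to at most $1+\ln n$ over all iterations. So the prices paid sum to at most $\Phi=6\rho(1+\ln n)$, and the total cost is at most $\Phi B$.

Since $2^a\le1+a$ on $[0,1]$, adding $R$ multiplies $\Psi$ by at most $1+\operatorname{price}(R)$. At the end, $\Psi\le(|E|+1)\exp(\Phi)$. Every resource therefore satisfies
$$z_j\le\log_2(|E|+1)+\Phi/\ln2=O(\rho\log n).\tag{5.1}$$

It remains to choose $B$. Some optimal solution has at most $n$ ring-stars, so $\mathrm{OPT}$ lies between its largest edge or arc cost and $2n^2$ times that cost. If $\mathrm{OPT}>0$, polynomially many trials therefore include a value $B\in[\mathrm{OPT},2\,\mathrm{OPT}]$. To cover the case $\mathrm{OPT}=0$, we make one more trial with $B=1$ and with all edges and arcs of positive cost deleted. We return the cheapest result that serves every client and satisfies (5.1).

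Each iteration serves a new client, so at most $|U|$ ring-stars are used. This proves the last assertion. □

### 5.2. Lower bound

In the Group Steiner Tree problem on trees, we are given a rooted tree with edge lengths and a family of node sets called groups. We seek a shortest subtree that contains the root and meets every group. Halperin and Krauthgamer [11] proved that, for every fixed $\eta>0$, this problem cannot be approximated within $\log^{2-\eta}N$, where $N$ is the input size, unless NP has quasi-polynomial Las Vegas algorithms. Their reduction takes quasi-polynomial time, so the conclusion also applies to quasi-polynomial approximation algorithms.

**Theorem 5.2.** *Fix $\eta>0$, and assume that NP does not have quasi-polynomial Las Vegas algorithms. Then no quasi-polynomial algorithm for the NDRSP with arbitrary lists always serves all the clients at cost at most $\log^{2-\eta}n$ times the optimum. This holds even when $(V,E)$ is outerplanar and the algorithm may use any number of rings and fibers.*

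*Proof.* Consider a Group Steiner instance on a tree with at least one edge, and discard the groups containing the root. Replace each tree node $v$ by a cycle of length zero with $2\deg(v)+1$ nodes. On this cycle, reserve a separate pair of consecutive nodes for each incident tree edge, and call the remaining node $\hat v$. For a tree edge of length $x$, join its two reserved pairs by two disjoint cables of length $x/2$ each. The resulting network is outerplanar. The depot is the node $\hat v$ of the root.

For each group, create a client with no incident cable and with unit demand. It may be assigned at no cost to any $\hat v$ with $v$ in the group. Set $Q$, $m$ and all the $\gamma_e$ equal to the number of clients.

Given a subtree containing the root, take the cycles of its nodes. For each of its edges, replace the two edges inside the reserved pairs by the two joining cables. This gives one ring through all the corresponding nodes $\hat v$, of the same length as the subtree.

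Conversely, the two cables of a tree edge form a cut, so a ring uses both or neither. For any family of ring-stars serving all the clients, the tree edges used form a subtree that contains the root and meets every group. Its length is at most the cost of the family.

The two optima are therefore equal, and approximate solutions transfer without loss. Since $n=O(N)$, the result follows from [11], applied with $\eta/2$. □

**Remark 5.3.** Without planarity, the problem is hard even when the assignments are known. In a Hamiltonian graph, choose a depot and make every other node a client assigned to itself. Give length $1/2$ to the depot edges and length 0 to the others, and take $Q$, $m$ and $\gamma$ large. The optimum is 1, and a solution of cost $\beta$ contains a cycle with at least $(n-1)/\beta$ nodes. In polynomial time, the longest cycle of a Hamiltonian graph cannot be approximated within $2^{O(\log^{1-\eta}n)}$ for any fixed $\eta>0$, unless NP has deterministic quasi-polynomial algorithms [4]. The same bound thus applies to the NDRSP.

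## 6. Concluding remarks

For planar cable networks, the cost of the NDRSP can be approximated within $O(\log^2n)$ in quasi-polynomial time, with the same factor on the numbers of rings and fibers. Under the assumption of Theorem 5.2, the exponent is optimal for the cost. For a single ring with known assignments, both cost and profit can be approximated arbitrarily well. The algorithms rest on Theorem 3.3, which makes a ring cross a computable separator only a few times while keeping it elementary and nearly as short.

The algorithms are not meant to compete with Branch-and-Cut in practice, and three questions remain open. The first is whether Theorem 4.1 with known assignments holds in polynomial time for fixed $\varepsilon$. The second is whether its budget can be respected exactly. The third is whether, with known assignments, the factor $O(\log n)$ in Theorem 5.1 can be replaced by a constant.
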